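# Almost Sure Avoidance of Saddle Points by the Multiplicative Updates for Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**: This paper gives a second-order guarantee for the unmodified updates of Lee and Seung, under both the Frobenius and the Kullback–Leibler loss. For almost every data matrix and almost every positive initialization, the iterates converge to a second-order stationary point. This point uses all components and is a local minimizer among the factorizations with the same zero entries. The usual stable manifold argument does not apply, because the Jacobian of the update is singular everywhere. We show that real analytic iterations need no nonsingularity assumption, which also gives saddle avoidance for the EM algorithm.

## 1 Introduction

Given a data matrix $A\in\mathbb R_+^{M\times N}$ and an integer $R$, nonnegative matrix factorization (NMF) looks for an approximation
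$$A\approx Y=BC,\qquad B\in\mathbb R_+^{M\times R},\quad C\in\mathbb R_+^{R\times N}.\tag{1}$$
The factors are usually fitted by minimizing the Frobenius loss or the Kullback–Leibler (KL) loss,
$$J(B,C)=\tfrac12\|A-Y\|_F^2\qquad\text{or}\qquad J(B,C)=\sum_{m,n}\Big(a_{mn}\log\frac{a_{mn}}{y_{mn}}-a_{mn}+y_{mn}\Big).\tag{2}$$

Lee and Seung [1] proved that their multiplicative update (MU) rules never increase $J$, and presented them as a way to reach a locally optimal factorization. Monotonicity does not imply this. Later work obtained first-order stationarity for modified or regularized rules [2, 3, 4, 5], but a first-order point may be a saddle. Panageas et al. [6] obtained a second-order guarantee for NMF by changing to a different algorithm, a multiplicative weights method with a small step. To our knowledge, whether the original MU rules avoid saddle points from a random start has remained open.

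The standard approach to such questions [7] has two parts. The orbits that stay near a strict saddle form a null set, and the preimages of this set under the iteration are null. The second part is obtained by requiring a nonsingular Jacobian, everywhere [7] or almost everywhere [8, 9]. The results of Jin et al. [10] for the gradient variant of EM, and of Li et al. [11] for alternating minimization under a rank assumption, follow this route. For MU the requirement fails. The update does not change when a row of $B$ is multiplied by a positive constant, so one iteration maps the whole orthant into a null set.

We remove the requirement for all real analytic iterations (Theorem 4). It follows that, for every data matrix, MU almost surely does not converge to a strict saddle at which the update is defined (Theorem 9). A second difficulty is that a component may tend to zero, and the update is then undefined in the limit. We handle this with an error bound that holds for almost all data, and obtain the result stated in the abstract (Theorem 15).

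Our second-order statements concern perturbations of the nonzero entries. Section 5 shows that, for some data, MU can miss negative curvature that involves zero entries with positive probability.

## 2 Multiplicative update algorithm

Throughout, $A$ has no zero row or column, and $\mathcal S$ is the set of positions of its positive entries. "Null" and "almost every" refer to Lebesgue measure. The product $\odot$, quotients and inequalities of arrays are entrywise.

The gradient of $J$ with respect to $Y$ is $Q-P$. For the Frobenius loss, $P=A$ and $Q=Y$. For the KL loss, $P=A/Y$ on $\mathcal S$, $P=0$ elsewhere, and $Q$ is the all-ones matrix. The KKT conditions are
$$\begin{aligned}&B\ge0,&&\nabla_BJ=(Q-P)C^T\ge0,&&B\odot\nabla_BJ=0,\\&C\ge0,&&\nabla_CJ=B^T(Q-P)\ge0,&&C\odot\nabla_CJ=0.\end{aligned}\tag{3}$$
The *face* of a KKT point is the set of nonnegative pairs with the same zero entries. The point is *second-order stationary* if the Hessian of $J$ on its face is positive semidefinite, and a *strict saddle* otherwise. *Strict complementarity* means that every zero entry has a positive partial derivative. In that case our condition is the usual second-order necessary condition.

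Starting from $B^0,C^0>0$, the algorithm alternates a $B$-step and a $C$-step, recomputing $P$ and $Q$ before each:
$$B\leftarrow B\odot\frac{PC^T}{QC^T},\qquad C\leftarrow C\odot\frac{B^TP}{B^TQ}.\tag{4}$$
All iterates are positive. We will also use the additive form of these rules [1, 2, 3]:
$$B\leftarrow B-\frac{B}{QC^T}\odot\nabla_BJ,\qquad C\leftarrow C-\frac{C}{B^TQ}\odot\nabla_CJ.\tag{5}$$
The diagonal scaling in (5) is compared with the Hessian through an identity from [1]; see also [3, Theorem 7]. If $H$ is symmetric with nonnegative entries and $x>0$, then for every vector $d$,
$$\sum_r\frac{(Hx)_r}{x_r}d_r^2-d^THd=\frac12\sum_{r,r'}H_{rr'}x_rx_{r'}\Big(\frac{d_r}{x_r}-\frac{d_{r'}}{x_{r'}}\Big)^2\ge0.\tag{6}$$

**Theorem 1** (Lee and Seung [1], in quantitative form). *Let $\alpha=PC^T$ and $\beta=QC^T$. A $B$-step decreases $J$ by at least*
$$\frac12\sum_{m,r}\frac{b_{mr}(\alpha_{mr}-\beta_{mr})^2}{\beta_{mr}}\quad\text{(Frobenius)},\qquad\frac12\sum_{m,r}\frac{b_{mr}(\alpha_{mr}-\beta_{mr})^2}{\max(\alpha_{mr},\beta_{mr})}\quad\text{(KL)}.$$
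*The same holds for a $C$-step after transposition.*

*Proof.* We omit the indices $m,r$. For the Frobenius loss, apply (6) to $H=CC^T$ and each row of $B$. This gives
$$J(B',C)-J(B,C)\le\sum\Big[(\beta-\alpha)(b'-b)+\frac{\beta}{2b}(b'-b)^2\Big].$$
For the KL loss, Jensen's inequality gives the bound $\sum[\beta(b'-b)-\alpha b\log(b'/b)]$. Put $b'=b\rho$ with $\rho=\alpha/\beta$. In the KL case, use $\rho\log\rho-\rho+1\ge(\rho-1)^2/(2\max(1,\rho))$. ∎

Multiplying column $r$ of $B$ by $t>0$ and row $r$ of $C$ by $1/t$ commutes with (4) and preserves $J$. To remove this freedom, write the $r$-th *component*, the product of that column and row, as
$$X_r=w_ru_rv_r^T,$$
with $w_r>0$ and probability vectors $u_r,v_r$. We call $(w_r,u_r,v_r)_{r\le R}$ the *normalized* coordinates. The pair with columns $\sqrt{w_r}\,u_r$ and rows $\sqrt{w_r}\,v_r^T$ is the *balanced* pair. In normalized coordinates the $B$-step is
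$$\rho_r=\frac{Pv_r}{Qv_r},\qquad w_r\leftarrow w_r\langle u_r,\rho_r\rangle,\qquad u_r\leftarrow\frac{u_r\odot\rho_r}{\langle u_r,\rho_r\rangle},\tag{7}$$
and the $C$-step is symmetric.

A full iteration is thus an analytic self-map of an open convex subset of an affine space. The positive pairs $(B,C)$ are diffeomorphic to the product of this set with $(0,\infty)^R$. A null set of normalized initializations therefore corresponds to a null set of pairs.

## 3 Saddle avoidance for analytic iterations

In this section $\Omega\subset\mathbb R^n$ is open and connected, and $T:\Omega\to\Omega$ is real analytic. A point $z^*\in\overline\Omega$ is *unstable* if $T$ has a $C^1$ extension near $z^*$ that fixes $z^*$ and whose Jacobian there has an eigenvalue of modulus greater than one. For an open set $U\subset\mathbb R^n$, define the Borel set
$$Z(U)=\{z\in\Omega:\ T^k(z)\in U\text{ for all }k\ge0\}.$$

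### 3.1 Unstable fixed points

The local statement is a standard part of stable manifold theory [12]. We include its proof to show that it does not use invertibility.

**Theorem 2.** *Every unstable point has an open neighborhood $U$ such that $Z(U)$ is null.*

*Proof.* Let $L$ be the Jacobian. Split $\mathbb R^n=V_+\oplus V_-$ into the invariant subspaces for the eigenvalues of modulus greater than one and at most one. Choose $1<a<b$ and norms with $|Lx|\ge b|x|$ on $V_+$ and $|Lx|\le a|x|$ on $V_-$. On $\mathbb R^n$ use the maximum of the two norms. Let $U$ be a ball about the point on which $T-L$ is $\epsilon$-Lipschitz, where $\epsilon=(b-a)/2$.

Suppose the difference $\Delta$ of two points of $Z(U)$ satisfies $|\Delta_+|\ge|\Delta_-|$. The difference $\Delta'$ of their images satisfies
$$|\Delta'_+|\ge(b-\epsilon)|\Delta_+|=(a+\epsilon)|\Delta_+|\ge|\Delta'_-|.$$
This can be iterated. Since $b-\epsilon>1$ and $U$ is bounded, $\Delta=0$. Hence $Z(U)$ meets each translate of $V_+$ at most once, and it is null by Fubini's theorem. ∎

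The preimage of an arbitrary null set can be all of $\Omega$. The sets $Z(U)$ behave better, because they are locally unions of fibers of $T^k$.

**Theorem 3.** *If $Z=Z(U)$ is null, then $T^{-k}(Z)$ is null for every $k$.*

*Proof.* Let $r_k$ be the maximal rank of $DT^k$ on $\Omega$. It is attained almost everywhere, since a nonzero analytic minor has a null zero set. By the chain rule $r_k$ is nonincreasing, so it is eventually equal to some $d$.

The sets $T^{-k}(Z)$ increase with $k$. If the theorem fails, we can therefore fix $k$ such that $r_k=r_{2k}=d$ and $G^{-1}(Z)$ has positive measure, where $G=T^k$. Choose $x\in G^{-1}(Z)$ such that $D(G\circ G)(x)$ has rank $d$ and every neighborhood of $x$ meets $G^{-1}(Z)$ in positive measure. Almost every point of $G^{-1}(Z)$ has both properties.

Let $y=G(x)\in Z$. By the chain rule $DG(y)$ has rank at least $d$. Since $d$ is the maximal rank, $G$ has constant rank $d$ near $y$. By the constant rank theorem, $y$ has arbitrarily small neighborhoods $V\cong V_1\times V_2$, with $V_1\subset\mathbb R^d$ open, on which
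$$G=\iota\circ\pi,$$
where $\pi$ is the projection onto $V_1$ and $\iota$ is an immersion.

Take $V$ so small that $T^i(V)\subset U$ for $0\le i<k$. A point of $V$ then lies in $Z$ exactly when its image under $G$ does. Consequently
$$Z\cap V=\pi^{-1}(Z_1),\qquad Z_1=\iota^{-1}(Z).$$
As $Z$ is null, Fubini's theorem shows that $Z_1$ is null in $\mathbb R^d$ (empty if $d=0$).

Near $x$ we have $G\circ G=\iota\circ(\pi\circ G)$, and this map has rank $d$ at $x$. So $\pi\circ G$ is a submersion near $x$, and it pulls null sets back to null sets. Near $x$, the set $G^{-1}(Z)$ equals $(\pi\circ G)^{-1}(Z_1)$ and is therefore null. This contradicts the choice of $x$. ∎

**Theorem 4.** *The set of $z\in\Omega$ whose orbit converges to an unstable point is null.*

*Proof.* Countably many neighborhoods $U_i$ from Theorem 2 cover all unstable points. An orbit converging to such a point eventually stays in some $U_i$. It therefore starts in $\bigcup_{i,k}T^{-k}(Z(U_i))$, which is null by Theorem 3. ∎

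Smoothness would not be enough, since a $C^\infty$ map of the line can send an interval onto a repelling fixed point.

### 3.2 Algorithms based on auxiliary functions

The next theorem turns negative curvature into instability. Its proof is the classical energy argument for Gauss–Seidel iterations [13].

**Theorem 5.** *Let $H$ be symmetric with a negative eigenvalue. Partition the coordinates into $\ell$ blocks with inclusion matrices $E_i$. Suppose that $D_i\succ0$ and $D_i\succeq E_i^THE_i$, and put $L_i=I-E_iD_i^{-1}E_i^TH$. Then $L=L_\ell\cdots L_1$ has an eigenvalue of modulus greater than one.*

*Proof.* Let $q(x)=x^THx$, $x_0=x$, $x_i=L_ix_{i-1}$ and $g_i=E_i^THx_{i-1}$. Expanding gives $q(x_i)\le q(x_{i-1})-g_i^TD_i^{-1}g_i$. Thus $q(Lx)\le q(x)-q_+(x)$, where $q_+(x)=\sum_ig_i^TD_i^{-1}g_i$ is a positive semidefinite form.

If $q_+(x)=0$, then every $g_i$ is zero and every $x_i$ equals $x$, so $Hx=0$. It follows that $q_+\ge\kappa|q|$ for some $\kappa>0$. When $q(x)<0$ we obtain $q(L^kx)\le(1+\kappa)^kq(x)$, so $\|L^kx\|$ grows exponentially. ∎

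**Theorem 6.** *Let $f$ be analytic on $\Omega=\Omega_1\times\dots\times\Omega_\ell$. For each $i$, let $g_i(x;z)$ be analytic on $\Omega_i\times\Omega$, with $g_i(x;z)\ge f(x,z_{-i})$ and equality at $x=z_i$. Suppose that $g_i(\cdot\,;z)$ always has exactly one critical point, and that its Hessian there is positive definite. Consider the algorithm that replaces each block in turn by this point. From almost every initialization, it does not converge to a critical point of $f$ at which the Hessian has a negative eigenvalue.*

*Proof.* The block updates $T_i$ are analytic by the implicit function theorem. For all $z$,
$$\nabla_xg_i(z_i;z)=\nabla_if(z),\qquad\nabla_xg_i(T_i(z)_i;z)=0.$$
By uniqueness, every $T_i$ fixes every critical point $z^*$ of $f$. Let $H=\nabla^2f(z^*)$ and $D_i=\nabla_x^2g_i(z_i^*;z^*)\succ0$. Majorization gives $D_i\succeq E_i^THE_i$. Differentiating the two identities at $z^*$ and subtracting gives $DT_i(z^*)=L_i$. Now apply Theorems 5 and 4. ∎

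Theorem 6 covers EM for Gaussian mixtures with free weights, means and covariances, on every sample not contained in a hyperplane. Indeed, all responsibilities are positive, so the M-step has an interior solution, and its objective has a definite Hessian in natural parameters. For the same reason it covers Baum–Welch with positive parameters, when the sequence has length at least two and contains every symbol. It also covers ridge-regularized alternating least squares for matrix and tensor completion.

## 4 Convergence analysis

The limits of MU may lie on the boundary, where (4) can be undefined, so Theorem 6 is not sufficient. We need the following statements:

1. the balanced iterates converge;
2. a strict saddle is unstable if the normalized update extends to it;
3. for almost all data, the normalized iterates converge and the update extends to their limit;
4. for almost all positive data, a limit with a zero component is unstable.

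They are Theorems 7, 8, 13 and 14. Theorem 15 combines them.

The index $j$ counts single $B$-steps and $C$-steps. We write $J_j$ for the objective, $J^*$ for its limit, and $\delta_j=J_j-J_{j+1}$. The constants in $\lesssim$ and $O(\cdot)$ may depend on the data and the run, but not on $j$. Estimates are needed only for large $j$.

We use the Łojasiewicz inequality [14]: if $F$ is analytic near a compact set and $c\in\mathbb R$, then for some $\theta\in(0,1)$,
$$|F-c|^\theta\lesssim\|\nabla F\|$$
at the points of that set where $|F-c|$ is small. The exponent may be increased. As in [15], we combine this with a summation argument. If $e_j\downarrow0$ and $d_j=e_j-e_{j+1}$, then
$$e_j^\theta\lesssim\sqrt{d_{j-1}}+\sqrt{d_j}\quad\Longrightarrow\quad\sum_j\sqrt{d_j}<\infty.\tag{8}$$
To see this, put $t_j=e_j^{1-\theta}-e_{j+1}^{1-\theta}$. Concavity gives $d_j\lesssim t_j(\sqrt{d_{j-1}}+\sqrt{d_j})$. Hence $\sqrt{d_j}\le\frac14(\sqrt{d_{j-1}}+\sqrt{d_j})+O(t_j)$, which can be summed.

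For $s=(s_B,s_C)$, let $Y(s)=(s_B\odot s_B)(s_C\odot s_C)$, and let $F(s)$ be the corresponding value of $J$. The function $F$ is analytic on the open set where it is finite. We denote by $s^j$ the entrywise square root of the $j$-th balanced iterate.

### A. Convergence of the components

**Theorem 7.** *For every positive initialization, $\|X_r^{j+1}-X_r^j\|\lesssim\sqrt{\delta_j}$ and $\sum_j\sqrt{\delta_j}<\infty$. The balanced iterates converge to a KKT point. If no $w_r$ tends to zero, the iterates of (4) converge to a rescaling of this point.*

*Proof.* Since $J$ is nonincreasing, $Y$ and the weights $w_r$ are bounded. For the KL loss, also $y_{mn}\gtrsim1$ on $\mathcal S$. So $P$ and $Q$ are bounded and Lipschitz in $Y$ along the run.

Consider a $B$-step, scaled so that the rows of $C$ are the $v_r^T$. Then $\alpha,\beta,B\lesssim1$. Moreover $B\lesssim\beta$, because $\beta_{mr}\ge b_{mr}\|v_r\|_2^2\ge b_{mr}/N$ for the Frobenius loss, and $\beta_{mr}=1$ for the KL loss. In both cases Theorem 1 gives $\sum b(\alpha-\beta)^2/\beta\lesssim\delta_j$. Multiply the summands by the bounded factors $b/\beta$, $\beta$ and $\alpha$. With $b^+=b\alpha/\beta$, this gives
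$$\sum(b^+-b)^2\lesssim\delta_j,\qquad\sum b(\alpha-\beta)^2\lesssim\delta_j,\qquad\sum b^+(\alpha-\beta)^2\lesssim\delta_j.$$

The first bound proves the estimate on $X_r$. It also shows that the gradient $\beta-\alpha$ changes by $O(\sqrt{\delta_j})$ during the step. At a balanced pair,
$$\|\nabla_{s_B}F\|^2=4\sum_{m,r}w_r^{3/2}(u_r)_m\big((Q-P)v_r\big)_m^2.$$
By the other two bounds, this is $O(\delta_j)$ both before and after the step. The same holds for $\nabla_{s_C}F$ and a $C$-step. Every $s^j$ with $j\ge1$ lies between steps of the two kinds, so
$$(J_j-J^*)^\theta\lesssim\|\nabla F(s^j)\|\lesssim\sqrt{\delta_{j-1}}+\sqrt{\delta_j}.\tag{9}$$
By (8), $\sum_j\sqrt{\delta_j}<\infty$. Thus the components converge, and so do the balanced iterates. The limit of $s^j$ is a critical point of $F$, which gives the complementarity conditions in (3).

It remains to check the signs of the gradients. If $w_r\to0$, the gradients for component $r$ are zero in the limit. Otherwise $u_r$ and $v_r$ converge, and $\langle u_r,\rho_r\rangle\to1$ in (7). If $(Pv_r)_m>(Qv_r)_m$ in the limit, the positive number $(u_r)_m$ would eventually grow geometrically. This is impossible, so $Qv_r\ge Pv_r$. Likewise $Q^Tu_r\ge P^Tu_r$.

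Finally, a step multiplies the $\ell_1$ norm of the updated column or row by $w_r^{j+1}/w_r^j$. If $w_r$ has a positive limit, these factors are $1+O(\sqrt{\delta_j})$, and their products converge to positive limits. ∎

We say that component $r$ *vanishes* if $w_r\to0$, and *survives* otherwise.

### B. Limits at which the update is defined

Call a run *regular* if its normalized iterates converge to a point $z^*$ at which
$$Qv_r>0,\qquad Q^Tu_r>0,\qquad u_r^TPv_r>0\qquad\text{for all }r.\tag{10}$$
By (7), both steps then extend analytically to a neighborhood of $z^*$. By continuity, both fix $z^*$.

**Theorem 8.** *The limit $z^*$ of a regular run is unstable in each of the following cases.*

*(a) The balanced limit is a strict saddle.*

*(b) Some vanishing component has limiting directions $u,v$ such that $G=Q-\psi P$ is not identically zero on $\operatorname{supp}u\times\operatorname{supp}v$. Here $\psi=u^TQv/u^TPv$, and $P,Q$ are evaluated at $z^*$.*

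*Proof.* (a) Keep $w_r=0$ for the vanishing components, and keep the zero entries of $u_r,v_r$ at zero for the surviving ones. Near $z^*$ this defines an invariant affine subspace. On it the surviving components evolve independently of the others, by the normalization of (5) on the face. It suffices to find an eigenvalue of modulus greater than one for this smaller map.

Normalization is a submersion whose fiber through the balanced limit consists of its rescalings. These are fixed points, so normalization removes only eigenvalues equal to one. We may therefore work with (5) itself.

Let $H$ be the Hessian on the face. The gradient on the face is zero at the limit. Hence the Jacobian of the $B$-step is the matrix $L_1$ of Theorem 5, with
$$D_1=\operatorname{diag}(\beta_{mr}/b_{mr})\succ0,$$
indexed by the positive entries of $B$. The block $H_{11}$ has nonnegative entries. Its product with the vector of positive entries of $B$ is $(\beta_{mr})$ for the Frobenius loss and $(\alpha_{mr})$ for the KL loss. These agree by complementarity, so (6) gives $D_1\succeq H_{11}$. The $C$-step is symmetric, and Theorem 5 applies.

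(b) Let only $u$ and $v$ vary, within their limiting supports. Their weight is zero, so $Y$ does not change and this set is invariant. On it the two steps are the normalizations of
$$u\leftarrow u-\frac{u}{Qv}\odot Gv,\qquad v\leftarrow v-\frac{v}{Q^Tu}\odot G^Tu.$$
Since (7) fixes $z^*$, the ratio $Pv/Qv$ at $z^*$ is constant on $\operatorname{supp}u$, and the constant is $1/\psi$. So $Gv=0$ on $\operatorname{supp}u$, and likewise $G^Tu=0$ on $\operatorname{supp}v$. All positive rescalings of $u$ and $v$ are fixed points, so again normalization removes only eigenvalues equal to one.

Apply Theorem 5 to the Hessian of $u^TGv$ on the supports. Its diagonal blocks are zero. It is nonzero with zero trace, so it has a negative eigenvalue. ∎

**Theorem 9.** *For every $A$ and almost every positive initialization, the balanced limit is second-order stationary whenever the denominators in (4) are positive there. For the KL loss, and for the Frobenius loss with $A>0$, they are positive whenever all components survive.*

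*Proof.* If the denominators are positive, all components survive, and complementarity gives $u_r^TPv_r=u_r^TQv_r>0$. The run is regular, so Theorems 8 and 4 apply.

In the two stated cases $P+Q>0$. For a surviving component, $Qv_r\ge Pv_r$ then forces $Qv_r>0$. Likewise $Q^Tu_r>0$. ∎

### C. Properties of generic data

In parts C and D we fix the pattern $\mathcal S$. It is arbitrary for the KL loss and contains all positions for the Frobenius loss. We identify $A$ with $a\in(0,\infty)^{\mathcal S}$. Then $P$ and $Q$ depend on $Y$ only through its restriction $Y_{\mathcal S}$, and $P+Q\gtrsim1$ along every run.

We use the standard facts on quantifier elimination, choice, dimension and generic smoothness for semialgebraic sets and maps [16]. We also use Puiseux's theorem with parameters [17]: if $W$ is an open ball and $s$ is a bounded semialgebraic map on $W\times(0,1)$, then for some smaller ball $W'$, integer $q\ge1$ and $\tau_0>0$, the map $(a,\tau)\mapsto s(a,\tau^q)$ extends analytically from $W'\times(0,\tau_0)$ to $W'\times(-\tau_0,\tau_0)$.

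The following bound is a real counterpart of Teissier's idealistic Bertini theorem [18].

**Theorem 10.** *For almost every $a$, every critical point $s^*$ of $F$ has a neighborhood on which*
$$\|Y_{\mathcal S}(s)-Y_{\mathcal S}(s^*)\|\lesssim\|\nabla F(s)\|.\tag{11}$$

*Proof.* Up to a term depending only on $a$,
$$F_a(s)=g_0(s)-\langle a,g(s)\rangle,$$
where $g=Y_{\mathcal S}$ for the Frobenius loss and $g=\log Y_{\mathcal S}$ for the KL loss. The gradient $\nabla F_a(s)$ is rational in $(a,s)$, so the set of $a$ for which the claim fails is semialgebraic. Suppose it is not null. Then it contains a ball.

On this ball choose, semialgebraically, a critical point $s^*(a)$ and points $s(a,\tau)$ for $0<\tau<1$ such that
$$\|s(a,\tau)-s^*(a)\|<\tau,\qquad\|\nabla F_a(s(a,\tau))\|<\tau\,\|Y_{\mathcal S}(s(a,\tau))-Y_{\mathcal S}(s^*(a))\|.$$
Shrink the ball so that $s^*$ is bounded, and apply Puiseux's theorem. We obtain an analytic map $\sigma(a,\tau)=s(a,\tau^q)$ with $\sigma(a,0)=s^*(a)$.

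Let $\tau^\nu$ be the lowest power whose coefficient in $g(\sigma(a,\tau))-g(\sigma(a,0))$ is not identically zero in $a$. It exists because the second inequality above is strict. That inequality also shows that $\nabla F_a(\sigma(a,\tau))$ is divisible by $\tau^{\nu+1}$.

Put $\Phi(a,\tau)=F_a(\sigma(a,\tau))-F_a(\sigma(a,0))$. Then $\Phi(a,0)=0$, and $\partial_\tau\Phi$ is divisible by $\tau^{\nu+1}$. Hence $\Phi$ and $\nabla_a\Phi$ are divisible by $\tau^{\nu+2}$. Since $\sigma(a,0)$ is critical,
$$g(\sigma(a,\tau))-g(\sigma(a,0))=(\partial_a\sigma)^T\,\nabla F_a(\sigma(a,\tau))-\nabla_a\Phi.$$
The right side is divisible by $\tau^{\nu+1}$, which contradicts the choice of $\nu$. ∎

**Theorem 11.** *If $A$ satisfies the conclusion of Theorem 10, every second-order stationary point is a local minimizer of $J$ on its face.*

*Proof.* All derivatives in this proof are taken on the face. Let $x^*$ be the point, with product $Y^*$, and let $E^*$ be the value of $Q-P$ there. The function $\Lambda(x)=\langle E^*,Y-Y^*\rangle$ is a quadratic polynomial with zero value and gradient at $x^*$. Hence $|\Lambda|\lesssim\|\nabla\Lambda\|^2$. With $\varepsilon=\|Y_{\mathcal S}-Y^*_{\mathcal S}\|$, we have
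$$J-J(x^*)=\Lambda+O(\varepsilon^2),\qquad\nabla J=\nabla\Lambda+O(\varepsilon).$$
By (11), $\varepsilon\lesssim\|\nabla J\|$. Therefore $|J-J(x^*)|\lesssim\|\nabla J\|^2$ near $x^*$.

Write $x=x^*+\xi+\zeta$, with $\xi$ in the range and $\zeta$ in the kernel of the Hessian. By the implicit function theorem, local minimization of $J-J(x^*)$ over $\xi$ defines an analytic function $\varphi(\zeta)$. It satisfies $\varphi=O(\|\zeta\|^3)$ and $|\varphi|\lesssim\|\nabla\varphi\|^2$. If $\varphi$ vanished to a finite order $k\ge3$, the last inequality would give $k\ge2k-2$, which is false. So $\varphi\equiv0$, and $J\ge J(x^*)$ nearby. ∎

**Theorem 12.** *For almost every positive $A$, no critical point of $F$ has indices $m$ and $n\ne n'$ with $y_{mn},y_{mn'}>0$ and*
$$a_{mn}/y_{mn}=a_{mn'}/y_{mn'}\ne1.$$

*Proof.* Consider the semialgebraic set
$$\mathcal N=\{(Y(s),E):DY(s)^TE=0\}\subset\mathbb R^{2MN}.$$
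On a smooth piece of $\mathcal N$ of top dimension we can choose $s$ smoothly. The one-form $\langle E,dY\rangle$ vanishes on this piece, and so does its exterior derivative, the standard symplectic form. Hence $\dim\mathcal N\le MN$.

Fix $m,n,n'$. Let $\mathcal T\subset\mathcal N$ be the subset where $y_{mn},y_{mn'}>0$ and $E_{mn}/Q_{mn}=E_{mn'}/Q_{mn'}\ne0$. Multiplying column $n$ of $Y$ by $\lambda>0$ and column $n$ of $E$ by $1/\lambda$ preserves $\mathcal N$. It multiplies the first ratio by $\lambda^{-2}$ (Frobenius) or $\lambda^{-1}$ (KL), and leaves the second unchanged. The resulting map $\mathcal T\times(0,\infty)\to\mathcal N$ is injective, so $\dim\mathcal T<MN$.

A matrix that violates the theorem gives a point of $\mathcal T$ with $E=Q-P$. The matrix equals $Y-E$ or $Y-Y\odot E$, according to the loss. Such matrices form a set of dimension less than $MN$. ∎

### D. Vanishing components

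The objective gives little control over the directions of a component whose weight tends to zero. We control them with a ratio that does not involve the weight.

**Theorem 13.** *If $A$ satisfies the conclusion of Theorem 10, every run is regular. The limiting directions $u,v$ of each vanishing component satisfy*
$$\psi:=\frac{u^TQv}{u^TPv}>1,\qquad Qv\ge\psi Pv,\qquad Q^Tu\ge\psi P^Tu.$$

*Proof.* Surviving components satisfy (10), as in the proof of Theorem 9. Fix a vanishing component and drop its index. Define
$$\Psi_j(u,v)=\frac{u^TQ^jv}{u^TP^jv},\qquad\psi_j=\Psi_j(u^j,v^j),\qquad h_j=\Psi_j(u^{j+1},v^{j+1}),\qquad\eta_j=\psi_j-h_j.$$
Let $\Psi_*$ be defined in the same way from the limits $P^*,Q^*$. We write the formulas for a $B$-step, with $u=u^j$, $\alpha=P^jv^j$ and $\beta=Q^jv^j$; the $C$-step is symmetric. By (7) and direct expansion,
$$h_j=\frac{\langle u,\alpha\rangle}{\sum_mu_m\alpha_m^2/\beta_m},\qquad\langle u,\alpha\rangle\,\eta_j=\sum_m\frac{u_m(\beta_m-h_j\alpha_m)^2}{\beta_m}\ge0.\tag{12}$$

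*Step 1: the ratios converge.* In one step, the entries of $P$ and of $P+Q$ change by factors $1+O(\sqrt{\delta_j})$. Therefore
$$\log(1+\psi_{j+1})=\log(1+h_j)+O(\sqrt{\delta_j})\le\log(1+\psi_j)+O(\sqrt{\delta_j}).$$
The errors are summable. So $\psi_j$ and $h_j$ converge to a common finite limit $\psi$, and $\eta_j\to0$. Since $P+Q\gtrsim1$, it follows that $(u^j)^TP^jv^j\gtrsim1$.

The positive numbers $\mu_j=w^j(u^j)^TP^jv^j$ tend to zero. By (7) and (12) they satisfy
$$\mu_{j+1}=\big(1+O(\sqrt{\delta_j})\big)\,\mu_j/h_j.\tag{13}$$
Hence $\psi\ge1$.

*Step 2: estimates for one step.* Put $\tilde u=h_j\,u\odot\alpha/\beta$, so that $u^{j+1}=\tilde u/\|\tilde u\|_1$. Since $\alpha+\beta\gtrsim1$,
$$\sum_m\frac{u_m}{\beta_m}\lesssim\sum_m\frac{u_m(\alpha_m^2+\beta_m^2)}{\beta_m}=\frac{\langle u,\alpha\rangle}{h_j}+\langle u,\beta\rangle\lesssim1.$$
By (12) and Cauchy–Schwarz, $\|\tilde u-u\|_1\lesssim\sqrt{\eta_j}$. Thus $\|\tilde u\|_1\to1$ and
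$$\|u^{j+1}-u^j\|_1\lesssim\sqrt{\eta_j}.\tag{14}$$
Since $\alpha$ and $\beta$ are bounded, (12) also gives $\sum_m\hat u_m(\beta_m-h_j\alpha_m)^2\lesssim\eta_j$ for both $\hat u=u^j$ and $\hat u=u^{j+1}$. At $(\hat u,v^j)$, the derivative of $\Psi_j$ in $u_m$ is $(\beta_m-\Psi_j\alpha_m)/\langle\hat u,\alpha\rangle$, and $|\Psi_j-h_j|\le\eta_j$. At both points, therefore,
$$\sum_m\hat u_m\big(\partial_{u_m}\Psi_j(\hat u,v^j)\big)^2\lesssim\eta_j.\tag{15}$$

*Step 3: the directions converge.* Let $\varepsilon_j=\|Y^j_{\mathcal S}-Y^*_{\mathcal S}\|$. By (11) and (9),
$$\varepsilon_j^2\lesssim\delta_{j-1}+\delta_j.$$
For some $\kappa>0$, the late iterates and the segments between consecutive ones lie in the compact set of pairs of probability vectors with $u^TP^*v\ge\kappa$. On this set, $\Psi_j-\Psi_*$ and its gradient are $O(\varepsilon_j)$. With $\phi_j=\Psi_*(u^j,v^j)$, estimate (14) gives
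$$\phi_j-\phi_{j+1}\ge\eta_j-O(\varepsilon_j\sqrt{\eta_j})\ge\tfrac12\eta_j-O(\delta_{j-1}+\delta_j).$$
For a sufficiently large constant $K$, put
$$e_j=\phi_j-\psi+K(J_{j-1}+J_j-2J^*).$$
Then $e_j\to0$, and $d_j=e_j-e_{j+1}\gtrsim\eta_j+\delta_{j-1}+\delta_j$.

Regard $\Psi_*$ as an analytic function of $(\sqrt u,\sqrt v)$. By (15) for steps $j-1$ and $j$, its gradient at the $j$-th iterate is
$$O\big(\sqrt{\eta_{j-1}}+\sqrt{\eta_j}+\varepsilon_{j-1}+\varepsilon_j\big)=O\big(\sqrt{d_{j-1}}+\sqrt{d_j}\big).$$
The Łojasiewicz inequality and (9) give, with a common $\theta<1$,
$$|\phi_j-\psi|^\theta+(J_{j-1}-J^*)^\theta\lesssim\sqrt{d_{j-1}}+\sqrt{d_j}.\tag{16}$$
The same bound follows for $e_j^\theta$, so $\sum_j\sqrt{d_j}<\infty$ by (8). By (14), the directions converge, and the value of $\Psi_*$ at their limit is $\psi$.

*Step 4: the limit.* By (16), $|\phi_j-\psi|$ is summable. So is $|h_j-\psi|\le\eta_j+O(\varepsilon_j)+|\phi_j-\psi|$. If $\psi=1$, then (13) would give $\mu_j$ a positive limit. Hence $\psi>1$.

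A $B$-step multiplies $u_m$ by $h_j\alpha_m/(\beta_m\|\tilde u\|_1)$. If $(Qv)_m<\psi(Pv)_m$ in the limit, $u_m$ would eventually grow geometrically. So $Qv\ge\psi Pv$. Together with $(P+Q)v>0$, this gives $Qv>0$. The statements for $Q^Tu$ are symmetric, and $u^TPv>0$ by Step 1. ∎

The next argument is related to the instability of mixed equilibria under multiplicative weights in potential games [19].

**Theorem 14.** *Let $A>0$ satisfy the conclusions of Theorems 10 and 12. If a component vanishes, the normalized iterates converge to an unstable point.*

*Proof.* The run is regular by Theorem 13. Suppose its limit is not unstable, and let $u,v$ be the limiting directions of a vanishing component. By Theorem 8(b), $Q=\psi P$ on $\operatorname{supp}u\times\operatorname{supp}v$. On this set we therefore have $y_{mn}>0$ and $a_{mn}/y_{mn}=1/\psi\ne1$. By Theorem 12, $v$ has only one nonzero entry, say the $n$-th.

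Theorem 13 now gives $Q_{mn}\ge\psi P_{mn}>P_{mn}$ for all $m$. Hence $\sum_my_{mn}(Q-P)_{mn}>0$. But this sum equals $\sum_rc_{rn}(\nabla_CJ)_{rn}$, which is zero by (3). ∎

### E. Second-order guarantee of the algorithm

**Theorem 15.** *Fix $M,N,R$ and either loss in (2). For almost every positive $A$ and almost every positive $(B^0,C^0)$, the iterates of (4) converge to a point that*

1. *has $R$ nonzero components;*
2. *is second-order stationary;*
3. *is a local minimizer of $J$ on its face, and a local minimizer over all nonnegative pairs if strict complementarity holds.*

*For the KL loss, statements 2 and 3 also hold for the balanced limit, for almost every $A$ with any prescribed pattern $\mathcal S$ and almost every positive initialization.*

*Proof.* Fix $A$ satisfying the conclusion of Theorem 10 and, if $A$ is positive, that of Theorem 12. Every run is regular by Theorem 13. By Theorem 4, for almost every initialization the normalized limit is not unstable.

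Statement 2 follows from Theorem 8(a), and the first part of statement 3 from Theorem 11. Under strict complementarity, take a nearby nonnegative pair and set to zero the entries that are zero in the limit. This does not increase $J$ and gives a nearby point of the face, which proves the second part.

For positive $A$, Theorem 14 gives statement 1. The unscaled iterates then converge by Theorem 7. All three statements are invariant under rescaling. ∎

## 5 A boundary example

For general data, a random start does not exclude feasible directions of negative curvature that leave the face.

**Theorem 16.** *Take the Frobenius loss with $A=\operatorname{diag}(10,2)$ and $R=2$. From a nonempty open set of positive initializations, (4) converges to a point that has zero gradient and a feasible direction of negative curvature.*

*Proof.* Let $x,\xi\in\mathbb R^2$ be the rows of $B$, and let $x',\xi'$ be the columns of $C$. The $B$-step is
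$$x_r^+=\frac{10\,x_rx'_r}{\langle x,x'\rangle x'_r+\langle x,\xi'\rangle\xi'_r},\qquad\xi_r^+=\frac{2\,\xi_r\xi'_r}{\langle\xi,x'\rangle x'_r+\langle\xi,\xi'\rangle\xi'_r}.$$
The $C$-step exchanges primed and unprimed variables. For a small $\epsilon\le1/2$, start with $x,x'$ entrywise within $\epsilon$ of $(3,1)$, and with $0<4\xi_2<\xi_1<\epsilon$ and $0<4\xi'_2<\xi'_1<\epsilon$.

As long as $x,x'$ stay within $0.1$ of $(3,1)$, induction gives
$$\xi_1^+\le\frac{2\xi'_1}{(x'_1)^2}\le\frac{\xi'_1}{4},\qquad\frac{\xi_2^+}{\xi_1^+}\le\frac1{16}\cdot\frac{x'_1+\xi'_1}{x'_2}\le\frac14.$$
Since $\xi'\le\xi_1'x'$, we also have $x_r^+=10\,\omega_rx_r/\langle x,x'\rangle$ with $(1+(\xi'_1)^2)^{-1}\le\omega_r\le1$. In step $j$, therefore, $|\log\omega_r|\le16^{-j}\epsilon^2$. After that step, $|\log(\langle x,x'\rangle/10)|\le16^{-j}\epsilon^2$. Initially this last quantity is $O(\epsilon)$.

Thus $\log x$ and $\log x'$ have total variation $O(\epsilon)$, which closes the induction for small $\epsilon$. The iterates converge to a point with $\xi=\xi'=0$ and $\langle x,x'\rangle=10$, where the gradient is zero.

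At this point $\gamma=x_2x'_2$ lies in $(0,2)$. Setting $\xi_2=tx_2$ and $\xi'_2=tx'_2$ with $t\ge0$ gives
$$J=\gamma^2t^2+\tfrac12(2-\gamma t^2)^2=2-\gamma(2-\gamma)t^2+O(t^4).\qquad∎$$

Multiplying $B^0$ and $C^0$ by positive constants only rescales the later iterates. This behavior therefore has positive probability under independent uniform initialization on $[0,1]$, although the optimal value is zero.

## 6 Conclusions

For almost all data, the original MU rules converge almost surely to a second-order stationary point that keeps every component and is locally optimal on its face. No damping, lower bound on the entries or added noise is required. The underlying fact is that an analytic iteration on a connected domain almost never converges to an unstable fixed point, whatever the rank of its Jacobian. It applies equally to EM and to alternating minimization.

Two questions are not settled here. For data outside the scope of Theorem 15, Theorem 9 does not cover limits at which a denominator is zero. For generic data, we have not proved that the limit almost surely satisfies strict complementarity. That would give local optimality over all nonnegative pairs, which by Theorem 16 cannot hold for every data matrix.

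## References

[1] D. D. Lee and H. S. Seung. Algorithms for non-negative matrix factorization. *NIPS 13*, 2001.

[2] C.-J. Lin. On the convergence of multiplicative update algorithms for nonnegative matrix factorization. *IEEE Trans. Neural Networks* 18, 2007.

[3] A. Mirzal. Converged algorithms for orthogonal nonnegative matrix factorizations. arXiv:1010.5290, 2010.

[4] N. Gillis and F. Glineur. Accelerated multiplicative updates and hierarchical ALS algorithms for nonnegative matrix factorization. *Neural Computation* 24, 2012.

[5] R. Zhao and V. Y. F. Tan. A unified convergence analysis of the multiplicative update algorithm for regularized nonnegative matrix factorization. arXiv:1609.00951, 2016.

[6] I. Panageas, S. Skoulakis, A. Varvitsiotis and X. Wang. Convergence to second-order stationarity for non-negative matrix factorization: provably and concurrently. arXiv:2002.11323, 2020.

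[7] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Programming* 176, 2019.

[8] P. Cheridito, A. Jentzen and F. Rossmannek. Gradient descent provably escapes saddle points in the training of shallow ReLU networks. *J. Optim. Theory Appl.*, 2024.

[9] A.-A. Muşat and N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. Preprint, 2025.

[10] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NIPS 29*, 2016.

[11] Q. Li, Z. Zhu and G. Tang. Alternating minimizations converge to second-order optimal solutions. *ICML*, 2019.

[12] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[13] A. M. Ostrowski. On the linear iteration procedures for symmetric matrices. *Rend. Mat. Appl.* 14, 1954.

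[14] S. Łojasiewicz. *Ensembles semi-analytiques*. IHES, 1965.

[15] P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16, 2005.

[16] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[17] W. Pawłucki. Le théorème de Puiseux pour une application sous-analytique. *Bull. Polish Acad. Sci. Math.* 32, 1984.

[18] B. Teissier. The hunting of invariants in the geometry of discriminants. In *Real and Complex Singularities (Oslo 1976)*, 1977.

[19] R. Kleinberg, G. Piliouras and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. *STOC*, 2009.
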